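\documentclass[letterpaper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}

\newcommand{\re}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\vara}{\mathrm{var}}
\newcommand{\var}{\mathbb{V}\mathrm{ar}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\mult}{\mathrm{mult}}
\newcommand{\prog}{\mathrm{prog}}
\newcommand{\MALA}{\mathrm{MALA}}
\newcommand{\HMC}{\mathrm{HMC}}
\newcommand{\RWM}{\mathrm{RWM}}
\newcommand{\PD}{\mathrm{PD}}
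\newcommand{\seg}{\mathrm{seg}}
\newcommand{\pscal}[2]{\langle #1,#2\rangle}
\renewcommand{\qedsymbol}{$\blacksquare$}
\allowdisplaybreaks

\begin{document}

\title{Theoretical guarantees for Hamiltonian and\\ piecewise deterministic samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lifting a Metropolis--Hastings algorithm with a binary direction can essentially at most double its asymptotic variances, whatever the target. Gagnon and Maire, who proved this, asked whether such guarantees exist for Hamiltonian Monte Carlo (HMC) and piecewise deterministic samplers. We give an answer for samplers that refresh the velocity completely and for targets with a positive, continuously differentiable density. Our variance comparisons hold in every dimension and for every square-integrable function, up to an additive multiple of its variance under the target. Per iteration, the No-U-Turn sampler (NUTS) loses at most a factor of 2 against the Metropolis-adjusted Langevin algorithm with the same step size. It follows that multinomial NUTS, with a suitable step size, mixes from a warm start in $\widetilde O(\kappa\sqrt d)$ iterations on smooth strongly log-concave targets of dimension $d$ and condition number $\kappa$. On log-concave targets, the bouncy particle sampler with a matched refreshment rate loses at most a factor of $6+4/a$ per event against a random walk Metropolis algorithm with acceptance rate $a$. Finally, per leapfrog step, a single HMC algorithm with a random trajectory length loses at most a factor of order $\log N$ against HMC with the same step size and any length up to $N$. No reversible rule for moving along the leapfrog trajectory improves on this order, even for Gaussian targets.
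\end{abstract}

\section{Introduction}\label{sec:intro}

Many Markov chain Monte Carlo (MCMC) methods attach a velocity to the current state in order to travel far before turning back. Let us consider a target distribution on $\re^d$ with density $\pi=e^{-U}$. Hamiltonian Monte Carlo (HMC, \citealp{duane}) draws a normal velocity, performs $\ell$ steps of the leapfrog integrator, and accepts or rejects the end point. With $\ell=1$, it is the Metropolis-adjusted Langevin algorithm (MALA). The No-U-Turn sampler (NUTS, \citealp{hoffman}) spares the user the choice of $\ell$. It doubles the trajectory until a test detects a U-turn, and then selects one of the points computed. Piecewise deterministic samplers, such as the bouncy particle sampler (BPS, \citealp{bouchard}) and the Zig-Zag sampler \citep{bierkens}, move along straight lines and change velocity at random times, called \textit{events}.

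These methods can be much faster than MALA and than the random walk Metropolis algorithm (RWM), but their theory depends on the target. For NUTS, ergodicity and geometric ergodicity are known under regularity and tail conditions \citep{durmus,gruffaz}. Mixing times have been bounded for Gaussian targets \citep{bouober,ober,gruffaz}. Beyond the Gaussian case, the recent bounds of \citet{bala} require a separation hypothesis which fixes the depth at which the U-turn occurs. For piecewise deterministic samplers, convergence rates have been obtained under conditions on the tails or on the Hessian of $U$ \citep{deligiannidis,adnr,luwang}. A user who cannot check such conditions has no assurance that the elaborate sampler is not far worse than the simple one.

For samplers whose velocity is a single sign, such an assurance exists. Building on \citet{peskun}, \citet{tierney} and \citet{al}, \citet{gm} compared a Metropolis--Hastings kernel with the lifted kernel obtained by splitting its proposal into two directions. Under a mild condition on the existence of the limits, they showed that the asymptotic variances satisfy
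\begin{equation}\label{eqn:GM}
 \vara(f,P_{\mathrm{Lifted}})\le 2\,\vara(f,P_{\mathrm{MH}})+\var_\pi[f]
\end{equation}
for every target. They left open whether guarantees of this kind hold for HMC and for piecewise deterministic samplers, noting that even the right algorithm to compare with is unclear.

The main contribution of this paper is an answer to that question, for samplers that refresh the velocity completely. The answer has three parts.

First, NUTS satisfies exactly \eqref{eqn:GM}, with MALA as the point of comparison (Theorem~\ref{thm:MALA}). This holds for every step size, maximal depth and stopping test, and for both the multinomial and the biased progressive selection rules. If $\nabla U$ is $L$-Lipschitz, NUTS with the usual tests is also comparable to \emph{any} reversible way of moving along the trajectory for a time at most $1/(128\sqrt L)$, up to an error exponentially small in $d$ (Theorem~\ref{thm:HMC}). Mixing bounds for MALA and for HMC with such integration times therefore pass to multinomial NUTS. To our knowledge, this gives the first polynomial mixing bound for NUTS that covers all smooth strongly log-concave targets (Corollary~\ref{cor:NUTS}).

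Second, these comparisons are per iteration, and we determine what can be guaranteed per leapfrog step (Theorem~\ref{thm:cost}). Up to universal constants, one sampler can lose at most a factor $\Lambda_k$ against HMC with $2^k$ steps, for all $k$ and all targets, if and only if $\sum_k1/\Lambda_k\le1$. Sufficiency is obtained by replacing the U-turn test with coin tosses. Necessity holds for every reversible rule that moves along the trajectory, including rules designed for the target at hand.

Third, a piecewise deterministic sampler with straight trajectories is comparable, per refreshment, to a random walk whose acceptance probability depends on the segment joining the state to the proposal (Theorem~\ref{thm:PD}). For BPS on a unimodal target, this random walk is RWM. For log-concave targets, the comparison also holds per event, with a constant depending only on the acceptance rate of RWM (Theorem~\ref{thm:BPS}). No bound on the Hessian is needed.

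The proofs compare Dirichlet forms one trajectory at a time. For NUTS, we use the fact that the possible trajectories partition each leapfrog orbit. This fact underlies the known proofs of reversibility \citep{all,durmus} and extends the windows of \citet{neal}; here it makes the stopping test irrelevant. The factor 2 then arises as in the comparison of Barker's rule with the Metropolis rule by \citet{lr}. Random trajectory lengths are classical \citep[e.g.,][]{bss}, and sharing the effort among dyadic scales is the idea behind the universal restart strategy of \citet{luby}. For piecewise deterministic samplers, we control the derivative along the flow by the dissipation, in the spirit of variational hypocoercivity \citep{aamn,luwang}, and then integrate along segments.

The paper is organized as follows. Section~\ref{sec:HMC} defines and compares Hamiltonian samplers, and Section~\ref{sec:PD} does the same for piecewise deterministic samplers. Section~\ref{sec:illustration} specializes the results to log-concave targets, and Section~\ref{sec:conclusion} discusses their limits. Technical proofs are in Appendix~\ref{sec:proofs}, and the lower bound is proved in Appendix~\ref{sec:optimality}.

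\section{Hamiltonian samplers: A general definition and comparison}\label{sec:HMC}

Throughout, $\pi=e^{-U}$ is a probability density on $\re^d$ with $U$ continuously differentiable. For a $\pi$-reversible kernel $P$ and $f,g\in L^2(\pi)$, let
\[
 \D_P(g):=\frac12\int\pi(\dd x)\,P(x,\dd y)\,(g(y)-g(x))^2,\qquad
 \vara(f,P):=\lim_{n\to\infty}\frac1n\var\Big[\sum_{i=1}^nf(X_i)\Big],
\]
where the chain $\{X_i\}$ is stationary. It is convenient to absorb the additive term of \eqref{eqn:GM} by setting $\V(f,P):=\vara(f,P)+\var_\pi[f]$. The spectral theorem gives the classical formula \citep{kv,cps}
\begin{equation}\label{eqn:variational}
 \V(f,P)=2\sup_{g\in L^2(\pi)}\big\{2\pscal{f-\pi f}{g}_\pi-\D_P(g)\big\}\in[0,\infty].
\end{equation}
Hence $\D_P\ge\D_{P'}/C$ implies $\V(f,P)\le C\,\V(f,P')$ for all $f$. With $C=2$, this is a bound of the form \eqref{eqn:GM}. We write $\D_{\MALA}$ for $\D_{P_{\MALA}}$, and so on, and $\osc(g):=\sup g-\inf g$.

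\subsection{Orbit samplers}\label{sec:orbit}

Let $z=(x,v)\in\re^{2d}$, and let $w(z)$ be $\pi(x)$ times the standard normal density at $v$. The leapfrog map with step size $h>0$ is $\Psi(x,v):=(x',v')$, where
\[
 x'=x+hv-\frac{h^2}{2}\nabla U(x),\qquad v'=v-\frac h2\big(\nabla U(x)+\nabla U(x')\big).
\]
It is a bijection which preserves the Lebesgue measure. For $j\in\Z$, we write $z_j=(x_j,v_j):=\Psi^j(z)$, $w_j:=w(z_j)$ and $g_j:=g(x_j)$.

An \textit{orbit sampler} at $x$ draws a standard normal $v$, then an index $J\in\Z$ with probabilities $p_j(z)$, and moves to $x_J$. We require that
\begin{equation}\label{eqn:balance}
 w_0\,p_j(z)=w_j\,p_{-j}(z_j)\quad\text{for all $j$ and $z$.}
\end{equation}
The change of variables $z\mapsto z_j$ shows that the resulting kernel $P$ is $\pi$-reversible. Its Dirichlet form is
\[
 \D_P(g)=\frac12\int w_0\sum_jp_j(z)\,(g_j-g_0)^2\,\dd z.
\]
We say that $P$ has \textit{range} $\ell$ if $p_j=0$ for $|j|>\ell$.

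The choice $p_{\pm\ell}=\frac12(1\wedge w_{\pm\ell}/w_0)$, with the remaining mass at $0$, gives the usual HMC kernel $P_{\HMC,\ell}$, because changing the sign of $v$ reverses the orbit. Thus
\begin{equation}\label{eqn:DHMC}
 \D_{\HMC,\ell}(g)=\frac12\int(w_0\wedge w_\ell)\,(g_\ell-g_0)^2\,\dd z,
\end{equation}
and $P_{\MALA}=P_{\HMC,1}$. Mixtures and lazy versions of orbit samplers are orbit samplers. The probabilities $p_j$ may depend on the state and on the target in any measurable way compatible with \eqref{eqn:balance}.

\subsection{Doubling samplers}\label{sec:doubling}

Fix a maximal depth $K\ge1$, and let $s$ be uniform on the integers modulo $2^K$. The \textit{blocks} of level $k\in\{0,\ldots,K\}$ are the intervals $\{i2^k-s,\ldots,(i+1)2^k-s-1\}$, $i\in\Z$. A \textit{stopping test} is a measurable rule which, given the sequence of states $(z_j)_{j\in I}$ on an interval $I$ with at least two elements, either \textit{fires} or not. It sees only this sequence, and not the position of $I$ in $\Z$.

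A block is \textit{admissible} if the test fires on none of its proper sub-blocks. Sub-blocks of admissible blocks are admissible, so the maximal admissible blocks partition $\Z$. Let $B=B(z,s)$ be the one containing $0$. Every block of level 1 is admissible, so $|B|\ge2$.

The block $B$ is the trajectory built by NUTS. Indeed, the binary digits of $s$ are the directions of the successive doublings. A new half is discarded if the test fires on it or inside it, and the doubling ends if the test fires on the merged block. We do not model the divergence check of some implementations, which depends on the starting point.

The sampler moves to $x_J$, where $J$ is drawn from $q_B(0,\cdot\,)$ and $q_I$ is one of the following transition matrices on a block $I$ \citep{betancourt}. Write $w(I):=\sum_{j\in I}w_j$.
\begin{itemize}
 \item The \textit{multinomial} rule is $q_I(i,j):=w_j/w(I)$.
 \item The \textit{biased progressive} rule is the identity if $|I|=1$. Otherwise, let $I'$ be the half of $I$ containing $i$, let $I''$ be the other half, and set $\alpha(I'):=1\wedge w(I'')/w(I')$. Then $q_I(i,j):=\alpha(I')\,w_j/w(I'')$ for $j\in I''$, and $q_I(i,j):=(1-\alpha(I'))\,q_{I'}(i,j)$ for $j\in I'$.
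\end{itemize}
We call the resulting kernels $P_\mult$ and $P_\prog$ \textit{doubling samplers}. Both rules are controlled by the quantity
\[
 S_I:=\min_{c\in\re}\sum_{j\in I}w_j(g_j-c)^2.
\]

\begin{Lemma}\label{lemma:selection}
For both rules, $w_iq_I(i,j)$ is symmetric in $(i,j)$, and
\[
 S_I\le\frac12\sum_{i,j\in I}w_i\,q_I(i,j)\,(g_i-g_j)^2\le2S_I.
\]
The first inequality is an equality for the multinomial rule.
\end{Lemma}

The proof is in Appendix~\ref{sec:proofs}. Now let $\eta$ be the product of the Lebesgue measure and the law of $s$. It is preserved by $\Theta(z,s):=(\Psi(z),s+1)$.

\begin{Lemma}\label{lemma:bridge}
The kernels $P_\mult$ and $P_\prog$ are orbit samplers, $P_\mult$ is positive semi-definite on $L^2(\pi)$, and $\D_\mult\le\D_\prog\le2\D_\mult$. Moreover, if $g\in L^2(\pi)$ and $F(z,s)\ge0$ is measurable, then
\begin{equation}\label{eqn:bridge}
 \sum_{i\in B}F\circ\Theta^i\le S_B\ \text{ everywhere}\quad\Longrightarrow\quad\int F\,\dd\eta\le\D_\mult(g).
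\end{equation}
\end{Lemma}

\begin{proof}
Applying $\Theta^i$ shifts the indices of both the states and the blocks by $-i$. Hence $i\in B$ if and only if $-i\in B\circ\Theta^i$, and in that case $B\circ\Theta^i=B-i$. Together with the symmetry in Lemma~\ref{lemma:selection}, this gives \eqref{eqn:balance}. It also gives, for every measurable $F\ge0$,
\begin{equation}\label{eqn:transport}
 \int\frac1{|B|}\sum_{i\in B}F\circ\Theta^i\,\dd\eta=\sum_{i\in\Z}\int\frac{\ind(-i\in B)}{|B|}\,F\,\dd\eta=\int F\,\dd\eta.
\end{equation}
Take $F=\frac12w_0\sum_{j\in B}q_B(0,j)(g_j-g_0)^2$, whose integral is the Dirichlet form of the sampler. By Lemma~\ref{lemma:selection},
\[
 \D_\mult(g)=\int\frac{S_B}{|B|}\,\dd\eta\qquad\text{and}\qquad\D_\mult(g)\le\D_\prog(g)\le2\D_\mult(g).
\]
Now \eqref{eqn:bridge} follows from \eqref{eqn:transport}. Finally, $S_B\le\sum_{j\in B}w_jg_j^2$, so \eqref{eqn:transport} with $F=w_0g_0^2$ gives $\D_\mult(g)\le\pi(g^2)$. This is the asserted positivity.
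\end{proof}

\subsection{The comparison per iteration}\label{sec:comparison}

\begin{Theorem}\label{thm:MALA}
For every step size, maximal depth $K\ge1$ and stopping test, $\D_\prog\ge\D_\mult\ge\frac12\D_\MALA$, where MALA uses the same step size. Therefore, for every $f\in L^2(\pi)$,
\[
 \vara(f,P_\prog)\le\vara(f,P_\mult)\le2\,\vara(f,P_\MALA)+\var_\pi[f].
\]
\end{Theorem}

\begin{proof}
The pair $\{0,1\}$ is a block exactly when $s$ is even. Let $F:=\ind(s\text{ even})\,S_{\{0,1\}}$. Then $\sum_{i\in B}F\circ\Theta^i$ is the sum of $S_I$ over the blocks $I\subset B$ of level 1. These blocks partition $B$, so the sum is at most $S_B$. Also,
\[
 S_{\{0,1\}}=\frac{w_0w_1}{w_0+w_1}(g_1-g_0)^2\ge\frac12(w_0\wedge w_1)(g_1-g_0)^2.
\]
By \eqref{eqn:bridge} and \eqref{eqn:DHMC},
\[
 \D_\mult(g)\ge\frac14\int(w_0\wedge w_1)(g_1-g_0)^2\,\dd z=\frac12\D_\MALA(g).
\]
The rest follows from Lemma~\ref{lemma:bridge} and \eqref{eqn:variational}.
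\end{proof}

We make three remarks. Firstly, the step size need not be small, and the integrator need not be stable. Every lower bound on the spectral gap or on the conductance of MALA holds for NUTS after division by 2. Secondly, the biased progressive rule is never worse than the multinomial rule, and by Lemma~\ref{lemma:bridge} it reduces $\V$ by a factor of at most 2. Thirdly, the constant $1/2$ cannot be improved in this generality. Indeed, for $K=1$, a standard normal target and $g(x)=x$, we have $w_1/w_0\to1$ and $\D_\mult(g)/\D_\MALA(g)\to1/2$ as $h\to0$.

Theorem~\ref{thm:MALA} uses only the first doubling. The following result accounts for the later ones.

\begin{Proposition}\label{prop:range}
Let $P$ be an orbit sampler of range $\ell$, and let $k\le K$ satisfy $2^k\ge2\ell$. Let $\epsilon_k$ be the probability, for $z\sim w$, that the test fires on some interval contained in $(-2^k,2^k)$. Then, for bounded $g$,
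\[
 \D_\mult(g)\ge\frac14\Big(\D_P(g)-\frac{\epsilon_k}{2}\,\osc(g)^2\Big).
\]
If the test never fires, then $\D_\mult\ge\frac14\D_P$ on $L^2(\pi)$.
\end{Proposition}

\begin{proof}
Let $F:=\frac14w_0\sum_{j\in B}p_j(z)(g_j-g_0)^2$. By \eqref{eqn:balance}, the array $c_{ij}:=w_ip_{j-i}(z_i)$ is symmetric, and its row sums are $w_i$. For any $c\in\re$, we thus have
\[
 \sum_{i\in B}F\circ\Theta^i=\frac14\sum_{i,j\in B}c_{ij}(g_i-g_j)^2\le\frac12\sum_{i,j\in B}c_{ij}\big\{(g_i-c)^2+(g_j-c)^2\big\}\le\sum_{i\in B}w_i(g_i-c)^2.
\]
By \eqref{eqn:bridge},
\[
 \D_\mult(g)\ge\frac14\int w_0\sum_jp_j(z)\,\Prob(j\in B\mid z)\,(g_j-g_0)^2\,\dd z.
\]
Suppose that the test fires on no interval in $(-2^k,2^k)$. Then $B$ contains the block of level $k$ containing $0$, so $\Prob(j\in B\mid z)\ge1-|j|2^{-k}\ge1/2$ for $|j|\le\ell$. The remaining $z$ contribute at most $\frac12\epsilon_k\osc(g)^2$ to $\D_P(g)$.
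\end{proof}

To bound $\epsilon_k$, we need the test to fire only when the trajectory has turned.

\begin{Assumption}\label{ass:turn}
The test does not fire on $I$ if the vectors $v_j$ $(j\in I)$ and $x_{j+1}-x_j$ $(j,j+1\in I)$ have pairwise positive inner products.
\end{Assumption}

The tests of \citet{hoffman} and \citet{betancourt} satisfy Assumption~\ref{ass:turn}, since they examine the sign of the inner product of a velocity with a sum of increments or of velocities.

\begin{Theorem}\label{thm:HMC}
Suppose that $\nabla U$ is $L$-Lipschitz and that Assumption~\ref{ass:turn} holds. For every orbit sampler $P$ of range $\ell\le2^{K-1}$ with the same step size, and every bounded $g$,
\[
 \D_\prog(g)\ge\D_\mult(g)\ge\frac14\Big(\D_P(g)-\frac\epsilon2\,\osc(g)^2\Big),\qquad\epsilon:=\big(64\,\ell h\sqrt L\big)^d.
\]
\end{Theorem}

The proof is in Appendix~\ref{sec:proofs}. The error satisfies $\epsilon\le2^{-d}$ as soon as the integration time $\ell h$ is at most $1/(128\sqrt L)$. Neither convexity nor control of the energy error is assumed, because a large energy error penalizes both sides alike.

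\subsection{The comparison at equal cost}\label{sec:cost}

One iteration of NUTS may take up to $2^K-1$ leapfrog steps. Let $c(P)$ denote the mean number of leapfrog steps per iteration of an orbit sampler $P$ in stationarity, each iteration being charged at least $\max(1,|J|)$ steps. The product $c(P)\,\V(f,P)$ measures the inefficiency per step.

Let $\Lambda_0,\Lambda_1,\ldots\in[1,\infty]$ satisfy $\sum_k1/\Lambda_k\le1$. We define a sampler $P_\Lambda$ as follows. At each iteration, it draws $K=k+1$ with probability $2^{-k}/\Lambda_k$ for $k\ge1$, and $K=1$ with the remaining probability. It then runs the multinomial doubling sampler of depth $K$, with a test that never fires.

\begin{Theorem}\label{thm:cost}
\leavevmode
\begin{enumerate}
 \item For every target, every step size, every $k$ with $\Lambda_k<\infty$, every orbit sampler $P$ of range $2^k$ with that step size, and every $f\in L^2(\pi)$,
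 \[
  c(P_\Lambda)\,\V(f,P_\Lambda)\le12\,\Lambda_k\,2^k\,\V(f,P).
 \]
 \item For every $n\ge0$ and every step size, there is a Gaussian target with the following property. If an orbit sampler $Q$ and numbers $\Lambda'_0,\ldots,\Lambda'_n\in(0,\infty)$ satisfy
 \[
  c(Q)\,\V(f,Q)\le\Lambda'_k\,2^k\,\V(f,P_{\HMC,2^k})\quad\text{for all $k\le n$ and all linear $f$,}
 \]
 then $\sum_{k=0}^n1/\Lambda'_k\le1000$.
\end{enumerate}
\end{Theorem}

\begin{proof}[Proof of Result 1]
Depth $k+1$ costs $2^{k+1}-1$ steps, so $c(P_\Lambda)\le1+2\sum_{k\ge1}1/\Lambda_k\le3$. For every $k\ge0$, this depth has probability at least $2^{-k}/\Lambda_k$. Proposition~\ref{prop:range} then gives
\begin{equation}\label{eqn:Lambda}
 \D_{P_\Lambda}\ge\frac{2^{-k}}{4\Lambda_k}\,\D_P,
\end{equation}
and we conclude with \eqref{eqn:variational}.
\end{proof}

Result 2 is proved in Appendix~\ref{sec:optimality}. Its constant has not been optimized.

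Let $N=2^n$, and take $\Lambda_k=n+1$ for $k\le n$ and $\Lambda_k=\infty$ otherwise. Then $P_\Lambda$ is within a factor $24(1+\log_2N)$ of HMC with any number of steps $\ell\le N$, at equal cost. This remains true when $\ell$ is chosen separately for each target and each function. By Result 2, every orbit sampler, including NUTS, loses a factor of order $\log N$ in some such comparison. The choice $\Lambda_k=(k+1)(k+2)$ requires no maximal length. It loses at most a factor 24 against MALA, and a factor of order $\log^2(2\ell)$ against HMC with $\ell$ steps. Note that Result 1 charges $P$ for its range. It does not compare $P_\Lambda$ with a rule whose mean length is much smaller than its maximal length at that smaller cost.

\section{Piecewise deterministic samplers: A general definition and comparison}\label{sec:PD}

\subsection{The samplers}

Let $\nu$ be a distribution of velocities on $\re^d$ which is invariant under $v\mapsto-v$, and let $\mu:=\pi\otimes\nu$. We consider a process $(X_t,V_t)$ which moves along straight lines with velocity $V_t$. Events occur at a continuous rate $\lambda(X_t,V_t)\ge0$. At an event, the velocity is updated by a Markov kernel $R((x,v),\dd v')$.

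\begin{Assumption}\label{ass:PD}
The process is non-explosive and leaves $\mu$ invariant. In stationarity, its law is unchanged when time is reversed and the velocities change sign. The mean event rate $b:=\int\lambda\,\dd\mu$ is finite.
\end{Assumption}

For BPS, $\nu$ is standard normal, $R$ reflects $v$ in the hyperplane orthogonal to $\nabla U(x)$, and
\begin{equation}\label{eqn:minimal}
 \lambda(x,v)=(v\cdot\nabla U(x))_+.
\end{equation}
The coordinate sampler \citep{wurobert} also uses \eqref{eqn:minimal}, whereas the Zig-Zag sampler uses $\sum_i(v_i\partial_iU(x))_+$. These three samplers have constant speed and satisfy Assumption~\ref{ass:PD} when $\int|\nabla U|\,\dd\pi<\infty$ \citep[see][]{bouchard,al}. Reversing a path preserves its density because $\lambda(x,v)-\lambda(x,-v)=v\cdot\nabla U(x)$, and because $\nu(\dd v)\lambda(x,v)R((x,v),\dd v')$ is invariant under $(v,v')\mapsto(-v',-v)$.

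In practice, the velocity is also redrawn from $\nu$ at a constant rate $\gamma>0$. The positions at these \textit{refreshments} form a Markov chain. Its kernel $P_\PD$ draws $v\sim\nu$ and runs the process above for an independent exponential time $\tau$ of rate $\gamma$. Under Assumption~\ref{ass:PD}, $P_\PD$ is $\pi$-reversible.

\subsection{An auxiliary random walk}

RWM with step size $\sigma$ proposes $y=x+\sigma v$, $v\sim\nu$, and accepts with probability $1\wedge\pi(y)/\pi(x)$. It cannot serve as a point of comparison for all targets, since it jumps over narrow barriers. For instance, if $d=1$ and $g=\ind_{(0,\infty)}$, counting the crossings of the origin gives $\D_\PD(g)\le\pi(0)\E|V_0|/(2\gamma)$. A narrow notch in the density at $0$ makes this bound arbitrarily small and hardly affects RWM.

We therefore let the acceptance probability depend on the segment. Set
\[
 \rho(x,v):=\max\left\{\sup_{0\le t\le\sigma}\frac1{\pi(x+tv)},\ \int_0^\sigma\frac{\lambda(x+tv,v)}{\pi(x+tv)}\,\dd t,\ \int_0^\sigma\frac{\lambda(x+tv,-v)}{\pi(x+tv)}\,\dd t\right\},
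\]
and let $P_\seg$ accept the proposal $x+\sigma v$ with probability $1/(\pi(x)\rho(x,v))\le1$. Since $\rho(x,v)=\rho(x+\sigma v,-v)$, this kernel is $\pi$-reversible. We call $\pi$ \textit{unimodal} if the sets $\{\pi\ge c\}$ are convex. This includes the log-concave and the multivariate Student distributions.

\begin{Lemma}\label{lemma:unimodal}
If $\pi$ is unimodal and \eqref{eqn:minimal} holds, then $P_\seg=P_\RWM$.
\end{Lemma}

\begin{proof}
Under \eqref{eqn:minimal}, the two integrals are the total increase and the total decrease of $1/\pi$ along the segment from $x$ to $y=x+\sigma v$. This function is first non-increasing and then non-decreasing. The integrals are thus at most $1/\pi(y)$ and $1/\pi(x)$, respectively, and the supremum is attained at an end point. Hence $1/\rho(x,v)=\pi(x)\wedge\pi(y)$.
\end{proof}

\subsection{The comparison}

\begin{Theorem}\label{thm:PD}
Suppose that Assumption~\ref{ass:PD} holds. For all $\gamma,\sigma>0$,
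\[
 \D_\seg\le(4+\gamma\sigma+\gamma^2\sigma^2)\,\D_\PD.
\]
In particular, if $\pi$ is unimodal, \eqref{eqn:minimal} holds and $\sigma\le1/\gamma$, then for every $f\in L^2(\pi)$,
\[
 \vara(f,P_\PD)\le6\,\vara(f,P_\RWM)+5\,\var_\pi[f].
\]
\end{Theorem}

\begin{proof}
By density, it suffices to consider a bounded $g$. Let $G(x,v):=\E[g(X_\tau)\mid X_0=x,V_0=v]$, and set
\[
 A_1:=\int(G-g)^2\,\dd\mu,\qquad A_2:=\frac1\gamma\int\lambda\,(G-RG)^2\,\dd\mu.
\]
We bound $\D_\PD(g)$ from below and $\D_\seg(g)$ from above in terms of $A_1$ and $A_2$.

Write $e(t):=\exp\{-\gamma t-\int_0^t\lambda(x+uv,v)\,\dd u\}$. Conditioning on the first of $\tau$ and the first event time gives, for $t\ge0$,
\[
 G(x,v)=\int_0^te(u)\,(\gamma g+\lambda RG)(x+uv,v)\,\dd u+e(t)\,G(x+tv,v).
\]
Hence $t\mapsto G(x+tv,v)$ is locally absolutely continuous, with derivative $D(x+tv,v)$, where
\[
 D:=\gamma(G-g)+\lambda(G-RG).
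\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eqn:D}
 \int\frac{D^2}{\gamma+\lambda}\,\dd\mu\le\gamma\,(A_1+A_2).
\end{equation}

The increment of $G(X_t,V_t)^2$ over $[0,1]$ is the integral of $2GD$ along the path, plus the jumps at the events. These terms are integrable in stationarity, because $G$ is bounded and $b<\infty$. The increment has mean zero, so
\[
 0=\int\big\{2GD+\lambda\,(R(G^2)-G^2)\big\}\,\dd\mu\ge-2\gamma\pscal{G}{g-G}_\mu+\gamma A_2,
\]
where we used $R(G^2)\ge(RG)^2$. Therefore,
\begin{equation}\label{eqn:lower}
 \D_\PD(g)=\pscal{g}{g-G}_\mu=A_1+\pscal{G}{g-G}_\mu\ge A_1+\frac{A_2}{2}.
\end{equation}

By the definition of $\rho$, the integral of $(\gamma+\lambda)/\pi$ along the segment is at most $(1+\gamma\sigma)\rho(x,v)$. The Cauchy--Schwarz inequality on the segment thus yields
\[
 \frac{(G(x+\sigma v,v)-G(x,v))^2}{\rho(x,v)}\le(1+\gamma\sigma)\int_0^\sigma\frac{\pi D^2}{\gamma+\lambda}(x+tv,v)\,\dd t.
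\]
Integrate this against $\dd x\,\nu(\dd v)$. By translation invariance and \eqref{eqn:D}, the result is at most $\gamma\sigma(1+\gamma\sigma)(A_1+A_2)$.

Now $\sqrt{2\D_\seg(g)}$ is the norm of $g(x+\sigma v)-g(x)$ in $L^2(\rho^{-1}\dd x\,\nu(\dd v))$. Since $\rho^{-1}\le\pi(x)\wedge\pi(x+\sigma v)$, replacing $g$ with $G(\cdot,v)$ at one end point changes this norm by at most $\sqrt{A_1}$. Hence
\[
 2\D_\seg(g)\le\Big(2\sqrt{A_1}+\sqrt{\gamma\sigma(1+\gamma\sigma)(A_1+A_2)}\Big)^2\le(4+\gamma\sigma+\gamma^2\sigma^2)(2A_1+A_2).
\]
Combining this with \eqref{eqn:lower} proves the first claim. The second follows from Lemma~\ref{lemma:unimodal} and \eqref{eqn:variational}.
\end{proof}

The guarantee extends to time averages along the trajectory, in the discounted form used by \citet{al}. For a centred $f$ and the stationary process with refreshments, let $\vara_\beta(f):=2\int_0^\infty e^{-\beta t}\,\E[f(X_0)f(X_t)]\,\dd t$. Let $P'$ be the kernel $P_\PD$ with rate $\gamma+\beta$, and let $q:=\gamma/(\gamma+\beta)$. Superposing the refreshments with a killing clock of rate $\beta$ gives
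\[
 \gamma\,\vara_\beta(f)=2\sum_{k\ge1}q^k\pscal{f}{(P')^kf}_\pi\le2\pscal{f}{(I-qP')^{-1}f}_\pi\le\frac{\V(f,P')}{q}.
\]
Thus $\limsup_{\beta\downarrow0}\gamma\,\vara_\beta(f)\le(4+\gamma\sigma+\gamma^2\sigma^2)\,\V(f,P_\seg)$.

\section{Illustration: The case of log-concave targets}\label{sec:illustration}

\subsection{Example 1: The mixing time of NUTS}

Comparisons of Dirichlet forms transfer mixing bounds from warm starts, however these bounds were obtained. The following statement is an instance of the weak Poincar\'e method \citep[see][]{alpw}, and is proved in Appendix~\ref{sec:proofs}.

\begin{Proposition}\label{prop:mixing}
Let $P$ and $Q$ be $\pi$-reversible, with $Q$ positive semi-definite. Suppose that $\D_Q(g)\ge r\,(\D_P(g)-\frac\epsilon2\osc(g)^2)$ for some $r\in(0,1]$, some $\epsilon\ge0$ and all bounded $g$. Suppose also that, for some integer $t\ge1$, $\|\mu_0P^t-\pi\|_{\mathrm{TV}}\le\delta$ for every distribution $\mu_0\le2\pi$. Then, for every distribution $\mu_0\le M\pi$ and every $n$,
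\[
 \|\mu_0Q^n-\pi\|_{\mathrm{TV}}^2\le\frac{M^2}{4}\Big(e^{-rn/(2t)}+2\delta+t\epsilon\Big).
\]
\end{Proposition}

Suppose that $U$ is twice differentiable with $mI\preceq\nabla^2U\preceq LI$, $m>0$, and let $\kappa:=L/m$. \citet{wsc} prove that, for each $\delta\in(0,1)$, the lazy kernel $(I+P_\MALA)/2$ satisfies the hypothesis on $P$ with $t=\widetilde O(\kappa\sqrt d)$. Their step size has $h^2$ of order $1/(L\sqrt d)$. In both statements, factors polylogarithmic in $\kappa$, $d$ and $1/\delta$ are omitted.

\begin{Corollary}\label{cor:NUTS}
For such a target, $M\ge1$ and $\zeta\in(0,1)$, there is a step size for which multinomial NUTS is within total variation distance $\zeta$ of $\pi$ after $\widetilde O(\kappa\sqrt d)$ iterations, from every $\mu_0\le M\pi$. This holds for every stopping test and maximal depth. The omitted factor is polylogarithmic in $\kappa$, $d$, $M$ and $1/\zeta$.
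\end{Corollary}

\begin{proof}
By Theorem~\ref{thm:MALA} and Lemma~\ref{lemma:bridge}, Proposition~\ref{prop:mixing} applies with $P=(I+P_\MALA)/2$, $Q=P_\mult$, $r=1$ and $\epsilon=0$. Take $\delta=\zeta^2/M^2$ and $n\ge4t\log(M/\zeta)$.
\end{proof}

The number of leapfrog steps is at most $2^K$ times the number of iterations. In the same way, Theorem~\ref{thm:HMC} transfers to NUTS the warm-start bounds for HMC with short integration times. It does not reach the long integration times that give square-root acceleration in $\kappa$ \citep[e.g.,][]{bourabee}. The sampler $P_\Lambda$ has no such restriction. By \eqref{eqn:Lambda}, Proposition~\ref{prop:mixing} applies to it with $\epsilon=0$ and $r=2^{-k}/(4\Lambda_k)$, for every orbit sampler $P$ of range $2^k$.

\subsection{Example 2: BPS and RWM at equal cost}

An iteration of $P_\PD$ comprises on average $1+b/\gamma$ events, counting the refreshment. For log-concave targets, this number is controlled by the acceptance rate of RWM.

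\begin{Theorem}\label{thm:BPS}
Suppose that $U$ is convex. Let $a$ be the stationary acceptance rate of RWM with proposal $\mathcal N(x,\sigma^2I)$, and let $P_\PD$ correspond to BPS with $\gamma=1/\sigma$. Then, for every $f\in L^2(\pi)$,
\[
 \Big(1+\frac b\gamma\Big)\,\V(f,P_\PD)\le\Big(6+\frac4a\Big)\,\V(f,P_\RWM).
\]
\end{Theorem}

\begin{proof}
We show that $\sigma b\le2/(3a)$. Then $b<\infty$, and the result follows from Theorem~\ref{thm:PD}. For $v\ne0$ and $t\ge0$, let
\[
 a_v(t):=\int\pi(x)\wedge\pi(x+tv)\,\dd x,\qquad b_v:=\int(v\cdot\nabla U)_+\,\dd\pi.
\]
Thus $a=\E[a_V(\sigma)]$ and $b=\E[b_V]$ for a standard normal $V$. The function $a_v$ is the covariogram of $\pi$, and the two properties below are known in convex geometry \citep{alonso}.

First, the integrand defining $a_v$ is log-concave in $(x,t)$. Marginals of log-concave functions are log-concave \citep{prekopa}, so $a_v$ is log-concave.

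Second, for $y\perp v$ and $u>0$, let $l(y,u)$ be the length of the interval $\{\pi>u\}\cap(y+\re v)$. Then $a_v(t)=\iint(l(y,u)-t|v|)_+\,\dd u\,\dd y$. By monotone convergence, the right derivative of $a_v$ at $0$ is
\[
 -|v|\int_{v^\perp}\max_{y+\re v}\pi\,\dd y=-b_v,
\]
because the total decrease of $\pi$ along a line equals its maximum on that line.

Since $a_v(0)=1$, we obtain $a_v(\sigma)\le e^{-\sigma b_v}$. In particular, $b_v<\infty$ for all $v$, so $\int|\nabla U|\,\dd\pi<\infty$. The total increase of $\pi$ along a line equals its total decrease, so $b_v=\frac12\int|v\cdot\nabla U|\,\dd\pi$.

Let $\xi$ be a standard normal scalar and $c_0:=\E|\xi|$. The density of $|\xi|$ is at most $c_0$, and $c_0^2<2/3$. Let $\varrho$ be the probability measure proportional to $|\nabla U|\,\dd\pi$. Then
\[
 b_v=\frac{b}{c_0}\int\Big|v\cdot\frac{\nabla U}{|\nabla U|}\Big|\,\dd\varrho.
\]
By Jensen's inequality with respect to $\varrho$,
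\[
 a\le\E\big[e^{-\sigma b_V}\big]\le\E\big[e^{-\sigma b|\xi|/c_0}\big]\le\frac{c_0^2}{\sigma b}<\frac{2}{3\sigma b}.\qedhere
\]
\end{proof}

If RWM is tuned to the customary acceptance rate $0.234$ \citep{rgg}, the factor in Theorem~\ref{thm:BPS} is below 24, whatever the dimension and the conditioning of the target. The unit of cost here is the event. The work needed to simulate an event time depends on the model and is not counted.

\section{Conclusion}\label{sec:conclusion}

Guarantees of the kind proved by \citet{gm} do exist for Hamiltonian and piecewise deterministic samplers. The points of comparison are MALA for NUTS and, on unimodal targets, RWM for BPS. The comparisons hold per refreshment of the velocity, with universal constants. At equal cost, BPS on log-concave targets loses a factor depending only on the acceptance rate of RWM. For Hamiltonian samplers, the price of competing with all trajectory lengths up to $N$ is of order $\log N$.

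Several questions remain open. We did not treat partial refreshment of the velocity, and the lower bound in Theorem~\ref{thm:cost} covers neither that case nor algorithms that adapt over the run. For the Zig-Zag sampler, $P_\seg$ may accept less often than RWM even on unimodal targets, so the guarantee is weaker than for BPS. Finally, we do not know whether the error term in Theorem~\ref{thm:HMC} can be removed.

\appendix

\section{Proofs}\label{sec:proofs}

The proofs are given in the order of the statements.

\begin{proof}[Proof of Lemma~\ref{lemma:selection}]
Symmetry is clear for the multinomial rule. For the biased progressive rule, it follows by induction when $i$ and $j$ lie in the same half. When they lie in different halves, $w_iq_I(i,j)=w_iw_j/\max\{w(I'),w(I'')\}$, which is symmetric.

Equip $\re^I$ with the inner product $\pscal{g}{g'}_w:=\sum_jw_jg_jg'_j$. Subtracting a constant, we may assume that $g$ is centred, meaning that $\pscal{g}{1}_w=0$. Then $S_I=\pscal{g}{g}_w$, and the middle expression in the lemma is $S_I-\pscal{g}{q_Ig}_w$. The upper bound holds because $q_I$ is a contraction. For the multinomial rule, $q_Ig=0$.

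It remains to show that $\pscal{g}{q_Ig}_w\le0$ for the biased progressive rule. We use induction on the level, the case $|I|=1$ being trivial. The centred vectors form the orthogonal sum of three subspaces: those supported on $I'$, those supported on $I''$, and those constant on each half. Each subspace is invariant under $q_I$. On the first two, $q_I$ acts as $(1-\alpha(I'))q_{I'}$ and $(1-\alpha(I''))q_{I''}$, which are negative semi-definite by induction. On the third, it acts as multiplication by $1-\alpha(I')-\alpha(I'')$. This number is at most $0$, because one of $\alpha(I')$ and $\alpha(I'')$ equals 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:HMC}]
If $\epsilon\ge1$, there is nothing to prove, since $\D_P(g)\le\frac12\osc(g)^2$. Otherwise, choose $k$ with $2\ell\le2^k<4\ell$, and let $T:=2^kh$. Then $k\le K$ and $T\sqrt L<1/16$. By Proposition~\ref{prop:range}, it suffices to show that $\epsilon_k\le(16T\sqrt L)^d$.

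Suppose that $8T|\nabla U(x)|<|v|$. During $2^k$ leapfrog steps, the velocity receives $2^{k+1}$ increments of the form $-\frac h2\nabla U(x_j)$. Its successive values are the $v_j$ and the $(x_{j+1}-x_j)/h$. We claim that they all lie within $|v|/3$ of $v$. As long as this holds, the positions reached satisfy $|x_j-x|\le\frac43T|v|$. The next velocity then differs from $v$ by at most
\[
 T\Big(|\nabla U(x)|+\frac43LT|v|\Big)\le\Big(\frac18+\frac1{192}\Big)|v|<\frac{|v|}{3}.
\]
The claim follows by induction, and the same argument applies backwards in time. Two vectors within $|v|/3$ of $v$ have inner product at least $(1-\frac23-\frac19)|v|^2>0$. By Assumption~\ref{ass:turn},
\[
 \epsilon_k\le\Prob\big(|V|\le8T|\nabla U(X)|\big),\qquad(X,V)\sim w.
\]

We now use the known fact that $\nabla U(X)$ is sub-Gaussian \citep{negrea}. For $u\in\re^d$, we have $U(x-u)\le U(x)-u\cdot\nabla U(x)+L|u|^2/2$. Exponentiating and integrating in $x$ gives $\E[e^{u\cdot\nabla U(X)}]\le e^{L|u|^2/2}$. Averaging over $u\sim\mathcal N(0,I/(2L))$ yields $\E[e^{|\nabla U(X)|^2/(4L)}]\le2^{d/2}$. By Markov's inequality and independence,
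\[
 \epsilon_k\le\E\exp\Big(\frac{|\nabla U(X)|^2}{4L}-\frac{|V|^2}{256LT^2}\Big)\le2^{d/2}\Big(1+\frac1{128LT^2}\Big)^{-d/2}\le(16T\sqrt L)^d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mixing}]
Let $0\le g\le M$ and $\tilde g:=(g-\pi g)/M$, so that $|\tilde g|\le1$. The function $1+\tilde g$ is the density with respect to $\pi$ of a distribution bounded by $2\pi$. By reversibility, $\pi((P^t\tilde g)^2)\le\pi(|P^t\tilde g|)\le2\delta$. Since $1-u^{2t}\le2t(1-u)$ on $[-1,1]$, the spectral theorem gives
\[
 \var_\pi[g]\le2t\,\D_P(g)+2\delta M^2\le\frac{2t}{r}\,\D_Q(g)+(2\delta+t\epsilon)M^2.
\]
Since $Q$ is positive semi-definite, $\var_\pi[Qg]\le\var_\pi[g]-\D_Q(g)$. Hence
\[
 \var_\pi[Qg]\le\Big(1-\frac r{2t}\Big)\var_\pi[g]+\frac r{2t}\,(2\delta+t\epsilon)M^2.
\]
The bounds $0\le g\le M$ are preserved by $Q$, so we may iterate from $g=\dd\mu_0/\dd\pi$. We conclude with $\|\mu_0Q^n-\pi\|_{\mathrm{TV}}^2\le\frac14\var_\pi[Q^ng]$.
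\end{proof}

\section{Optimality of the bound at equal cost}\label{sec:optimality}

We prove Result 2 of Theorem~\ref{thm:cost}. The target has a group of coordinates at each dyadic scale. HMC with $2^k$ steps is efficient for group $k$, whereas a single move can be efficient, relative to its cost, for only a few groups. Group $k$ has $k+1$ coordinates, so that a sampler cannot profit from waiting for an unusually large velocity.

\paragraph{The target.}
After rescaling $x$, we may assume that $h=1$. For $0\le k\le n$, let $\theta_k:=2^{-k}\arccos(0)$ and $\omega_k:=2\sin(\theta_k/2)$. The coordinates are indexed by the pairs $(k,i)$ with $1\le i\le k+1$. Under $\pi$, the variables $y^{k,i}:=\omega_kx^{k,i}$ are independent and standard normal.

The leapfrog map acts on each coordinate separately. Omitting the indices $(k,i)$, a direct computation shows that it preserves $v^2+y^2\cos^2(\theta/2)$, and that
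\begin{equation}\label{eqn:rotation}
 y_j=y_0\cos(j\theta)+\frac{v_0}{\cos(\theta/2)}\sin(j\theta),\qquad j\in\Z.
\end{equation}
In particular, $y_j^2\le y_0^2+v_0^2/\cos^2(\theta/2)$. The energy $(y^2+v^2)/2$ of the coordinate therefore changes by
\[
 \frac12\sin^2(\theta/2)\,(y_j^2-y_0^2)\le\frac12\tan^2(\theta/2)\,v_0^2.
\]
Summing over the coordinates and integrating out the velocity, we obtain, for all $x$ and $j$,
\begin{equation}\label{eqn:acceptance}
 \int(w_0\wedge w_j)\,\dd v\ge\pi(x)\prod_{k=0}^n\cos^{k+1}(\theta_k/2)\ge\pi(x)\Big(1-\sum_{k\ge0}\frac{(k+1)\theta_k^2}{8}\Big)\ge\frac25\,\pi(x).
\end{equation}
The last step uses $\theta_0^2<5/2$ and $\sum_k(k+1)4^{-k}=16/9$.

\paragraph{Tuned HMC is efficient for each group.}
Let $f:=y^{k,i}$ and $\ell:=2^k$. For $g\in L^2(\pi)$, let $g^*$ be $g$ composed with the reflection of coordinate $(k,i)$. Since $\ell\theta_k$ is a right angle, \eqref{eqn:rotation} shows that changing the sign of $v_0^{k,i}$ reflects that coordinate of $x_\ell$. It leaves $w_0$ and $w_\ell$ unchanged. By \eqref{eqn:DHMC},
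\begin{align*}
 \D_{\HMC,\ell}(g)&=\frac14\int(w_0\wedge w_\ell)\big\{(g_\ell-g_0)^2+(g^*_\ell-g_0)^2\big\}\,\dd z\\
 &\ge\frac18\int(w_0\wedge w_\ell)\,(g_\ell-g_\ell^*)^2\,\dd z\ge\frac1{20}\,\pi\big((g-g^*)^2\big),
\end{align*}
where the last step uses the change of variables $z\mapsto z_\ell$ and \eqref{eqn:acceptance} with $j=-\ell$. Since $f^*=-f$ and $\pi(f^2)=1$,
\[
 \pscal{f}{g}_\pi^2=\frac14\pscal{f}{g-g^*}_\pi^2\le5\,\D_{\HMC,\ell}(g).
\]
By \eqref{eqn:variational},
\begin{equation}\label{eqn:tuned}
 \V(y^{k,i},P_{\HMC,2^k})\le10.
\end{equation}

\paragraph{No sampler is efficient for all groups.}
Let $J$ be the index selected by $Q$ in stationarity. Define
\[
 e_k:=\frac1{k+1}\sum_i\D_Q(y^{k,i}),\qquad W_k:=\frac2{k+1}\sum_i\big\{(y_0^{k,i})^2+(v_0^{k,i})^2\big\}.
\]
The squared amplitude of the sinusoid \eqref{eqn:rotation} is at most $2(y_0^2+v_0^2)$, and $\theta_k\le2^{1-k}$. Hence, however $J$ depends on the state,
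\[
 e_k\le2\,\E\big[W_k\min(1,4^{-k}J^2)\big]\le48\,\E\big[\min(1,4^{-k}J^2)\big]+2\,\E[(W_k-24)_+].
\]
The variable $(k+1)W_k/2$ is chi-squared with $2(k+1)$ degrees of freedom, so
\[
 \E[(W_k-24)_+]\le\frac8{k+1}\,\E\big[e^{(k+1)(W_k-24)/8}\big]\le8\,(2e^{-3})^{k+1}\le8\cdot10^{-k-1}.
\]
Splitting the sum at $2^k=|J|$ gives $\sum_{k\ge0}2^k\min(1,4^{-k}J^2)\le4|J|$. Therefore,
\begin{equation}\label{eqn:sumrule}
 \sum_{k=0}^n2^ke_k\le192\,\E|J|+2\le194\,c(Q).
\end{equation}

\paragraph{Conclusion of the proof.}
Taking $g$ proportional to $f=y^{k,i}$ in \eqref{eqn:variational} gives $\V(f,Q)\ge2/\D_Q(f)$. The hypothesis of Result 2 and \eqref{eqn:tuned} then imply that $c(Q)<\infty$ and that $2^ke_k\ge c(Q)/(5\Lambda_k')$ for every $k\le n$. By \eqref{eqn:sumrule}, $\sum_{k=0}^n1/\Lambda'_k\le970$. \hfill$\blacksquare$

\end{document}
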